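# Achievable Discrimination Times of General Neural Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a fixed code of $n$ independent Poisson neurons can discriminate positions on a circle, at all distances up to $1/4$ simultaneously, when no shape is imposed on the tuning curves. For binary codes of precision $2^{r-n}$, with $1\le r\le n-2$, a single inequality characterizes the achievable discrimination times up to a universal factor. It gives the minimax rates. It also shows that the price of adaptation on $[2^{r-n},1/4]$ has order $n/r$ relative to all binary codes, and order $\ln(2n/r)$ relative to those of that precision. For graded codes with bounded rates, the price on $[2^{-Kn},1/4]$ has order $K^2$ when $1\le K\le 2^n$.

## 1. Introduction

Place cells [13] and grid cells [7] encode the position of an animal in different ways. They have mostly been compared through estimation error and capacity [4, 17]. Ost and Reynaud-Bouret [14] proposed to compare them through the time $T(f,\rho)$ that a code $f$ needs to discriminate any two positions at distance at least $\rho$. Their neurons are Poisson and binary, that is, each has only two possible firing rates.

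They found two extreme behaviors. A suitable place cells code has $T(f,\rho)$ of order $1/(n\rho)$, so it speeds up with the distance, but its precision is only of order $1/n$. Their extreme dyadic grid code has precision $2^{-n}$, the best possible for a binary code, but $T(f,\rho)=1$ at every larger distance. Is this slowness a defect of grid cells, or is it forced by the precision? To answer, we remove all assumptions on the receptive fields.

> **Definition 1.** Let $\mathcal B$ be the class of all binary codes with $n$ neurons. For an integer $0\le r\le n-2$, let $\mathcal B_r$ consist of those with $T(f,2^{r-n})<\infty$. We say that they have *precision* $2^{r-n}$, or $r$ *spare neurons*.

**Problem 1** is to describe all functions $\rho\mapsto T(f,\rho)$ achievable in $\mathcal B_r$. A rat needs $n-r$ neurons to reach the precision, and the question is which reaction times the other $r$ can buy.

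**Problem 2** is to compute the minimax time $T(\mathcal F,\rho)=\inf_{f\in\mathcal F}T(f,\rho)$ for these classes. This concerns a rat whose code is tuned to one distance.

> **Definition 2.** The *price of adaptation* of a class $\mathcal F$ down to $\rho_0$ is
> $$\mathrm{Ad}(\mathcal F,\rho_0)=\inf_{f\in\mathcal F}\ \sup_{\rho_0\le\rho\le 1/4}\frac{T(f,\rho)}{T(\mathcal F,\rho)}.$$

**Problem 3** is to compute this price, which is paid by a rat using one code for all tasks. It is bounded exactly when adaptive codes, in the sense of [14], exist in this range. We stay away from $\rho=1/2$, where only antipodal pairs are tested.

We solve the three problems up to universal constants. For $1\le r\le n-2$ and $f\in\mathcal B_r$, write $1/T(f,2^{-j})=1+t_j$. We prove that
$$\frac{t_2^2}{n}+\sum_{j=2}^{n-r}t_j\left(\frac1{\sqrt{nj}}+\frac1{n-j}\right)\le Cr .$$
Conversely, every nonincreasing sequence of nonnegative integers satisfying this inequality with a smaller constant is matched or exceeded by a code in $\mathcal B_r$. We treat separately $r=0$ and the class $\mathcal R$ of graded codes, whose rates take any value in a fixed interval. The prices of adaptation are as follows.

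| Class | $\rho_0$ | Order of the price |
|---|---|---|
| $\mathcal B$ | $2^{r-n}$, $1\le r\le n-2$ | $n/r$ |
| $\mathcal B_r$ | $2^{r-n}$, $1\le r\le n-2$ | $\ln(2n/r)$ |
| $\mathcal B_0$ | $2^{-n}$ | $1$ |
| $\mathcal R$ | $2^{-Kn}$, $1\le K\le 2^n$ | $K^2$ |

Several earlier lines of work are close to ours. At a single distance, the minimax time over $\mathcal B$ is essentially given by the Hamming and Gilbert–Varshamov bounds [10]. Codes that protect some information better than the rest go back to Masnick and Wolf [11]. Bassalygo et al. [3] bounded their rates for two sets of messages, and isoperimetry is an established tool in that subject (see also [1]). Polyanskiy [15] studied maps between Hamming spaces that keep distant points distant, at one threshold. Splitting the hypercube into small components is the one-scale question behind its *integrity*, which was bounded from above in [2] and recently from below in [20]. The case $r=0$ is a version of Harper's bandwidth problem [9]. For analog communication, Reznic, Feder and Zamir [16] proved a related obstruction to optimality at several noise levels.

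Our constructions use the random partitions of Calinescu, Karloff and Rabani [5], intersected over scales as in Mendel and Naor [12]. What is new, to our knowledge, is a necessary and sufficient condition that involves all distances at once and is uniform in $r$, together with the resulting prices. In particular, the factor $\ln(2n/r)$ cannot be detected by considering only the precision and one other distance.

Section 2 sets up the model. Sections 3 and 4 treat binary and graded codes. Section 5 discusses the results, and Section 6 contains two lemmas on the hypercube.

## 2. Discrimination time

### 2.1 Model and notation

Positions belong to $\mathbb S^1=[0,1)$, with $d(s,s')=\min(|s-s'|,1-|s-s'|)$. Fix $\mu>1$ and $n\ge2$. At position $s$, the neurons emit independent homogeneous Poisson processes with rates $f_1(s),\dots,f_n(s)$. The code $f$ is *binary* if these rates lie in $\{1,\mu\}$, and *graded* if they lie in $[1,\mu]$. Our lower bounds need no regularity in $s$, and all our constructions are step functions.

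For a binary code, $x(s)\in Q=\{0,1\}^n$ is the set of neurons with rate $\mu$, viewed as a word. We write $d_H$ for the Hamming distance and $\nu$ for the uniform probability on $Q$. The set of words within distance $u$ of $A\subset Q$ is $A^{(u)}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.2 Minimal discrimination time

Let $\Delta(x,y)=\max(|x\setminus y|,|y\setminus x|)$, so that
$$d_H/2\le\Delta\le d_H. \tag{1}$$
Fix an error level $\alpha<1/4$. By [14, Section 2], the time needed to test $s$ against $s'$ is $1/\Delta(x(s),x(s'))$, up to constants depending on $\alpha$ and $\mu$. As in that paper, we set
$$T(f,\rho)=\max_{d(s,s')\ge\rho}\frac1{\Delta(x(s),x(s'))}.$$

### 2.3 Profiles and their cost

Throughout, $m=n-r$ and $G=\{k2^{-m}:0\le k<2^m\}$. If $f\in\mathcal B_r$, then $x$ is injective on $G$. The *profile* of $f$ is the nonincreasing sequence of nonnegative integers
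$$t_j(f)=\frac1{T(f,2^{-j})}-1,\qquad 2\le j\le m.$$
For $r\ge1$, the *cost* of a nonnegative sequence $t=(t_2,\dots,t_m)$ is $\Lambda(t)=\Lambda_0+\Lambda_1+\Lambda_2$, where
$$\Lambda_0=\frac{t_2^2}{n},\qquad \Lambda_1=\sum_{j=2}^m\frac{t_j}{\sqrt{nj}},\qquad \Lambda_2=\sum_{j=2}^m\frac{t_j}{n-j}.$$
We also use
$$\varphi(a)=\sqrt{\frac an}+\ln\frac n{n-a}.$$
Since $\ln\frac n{n-b}=\sum_{j=1}^b\ln(1+\frac1{n-j})$ and $z/2\le\ln(1+z)\le z$ on $[0,1]$, we have
$$\frac{\varphi(b)}2\le\sum_{j=2}^b\left(\frac1{\sqrt{nj}}+\frac1{n-j}\right)\le2\varphi(b),\qquad 2\le b\le n-1. \tag{2}$$

## 3. Results for general binary codes

### 3.1 Lower bound on the discrimination times

A fast code must leave unused words around the image of each arc. The next proposition shows that these losses accumulate over scales. For $1\le a<n$, put
$$\psi(a)=\max\left\{c_0\sqrt{a/n},\ \log_2\frac n{n-a}\right\},$$
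where $c_0\in(0,1]$ is the universal constant of Lemma 11. That lemma states that $\nu(A^{(1)})\le2^{-a}$ implies $\nu(A^{(1)})\ge2^{\psi(a)}\nu(A)$.

**Proposition 1.** *Let $f\in\mathcal B_r$ have profile $t$. Let $1\le j_1<\dots<j_L\le m$ be integers whose consecutive differences are pairwise distinct. Put $a_\ell=\max(1,j_\ell-2)$, $u_\ell=\lfloor t_{j_{\ell+1}}/2\rfloor$ for $\ell<L$, and $u_L=0$. Then*
$$\sum_{\ell=1}^{L-1}(u_\ell-u_{\ell+1})\,\psi(a_\ell)\le r+2 .$$

*Proof.* Write the points of $G$ with $m$ binary digits. Block $\ell$ consists of digits $j_{\ell-1}+1,\dots,j_\ell$, where $j_0=0$. Call a point *admissible* if none of its blocks $2,\dots,L$ consists only of ones. A *cluster of order $\ell$* is the image under $x$ of a nonempty set formed by all admissible points with prescribed first $\ell$ blocks.

There are $N_1=2^{j_1}$ clusters of order 1. For $\ell\ge2$, each cluster of order $\ell-1$ splits into $N_\ell=2^{j_\ell-j_{\ell-1}}-1$ clusters of order $\ell$. The differences are distinct and $\prod_{k\ge1}(1-2^{-k})\ge1/4$, so
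$$N_1\cdots N_\ell\ge2^{a_\ell}. \tag{3}$$

**Claim.** The $u_\ell$-neighborhoods of the clusters of order $\ell$ are disjoint.

For $\ell=L$, this is the injectivity of $x$. For $\ell<L$, an admissible point avoids the last portion, of length $2^{-j_{\ell+1}}$, of its dyadic arc of length $2^{-j_\ell}$. Admissible points in different such arcs are therefore at distance at least $2^{-j_{\ell+1}}$. By (1), their words are at Hamming distance at least $t_{j_{\ell+1}}+1>2u_\ell$. This proves the Claim.

By the Claim, we can choose successively clusters $C_1\supset\dots\supset C_L$, of orders $1,\dots,L$, such that
$$\nu\big(C_1^{(u_1)}\big)\le\frac1{N_1},\qquad \nu\big(C_{\ell+1}^{(u_{\ell+1})}\big)\le\frac{\nu\big(C_\ell^{(u_{\ell+1})}\big)}{N_{\ell+1}}.$$
Put $p_\ell=\nu(C_\ell^{(u_\ell)})$. The $u_\ell$ are nonincreasing, so (3) gives $p_\ell\le2^{-a_\ell}$. Apply Lemma 11 to $C_\ell^{(u)}$ for each $u$ with $u_{\ell+1}\le u<u_\ell$. This yields
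$$p_{\ell+1}\le\frac{p_\ell}{N_{\ell+1}}\,2^{-(u_\ell-u_{\ell+1})\psi(a_\ell)}.$$
If $\Sigma$ is the sum in the statement, then $p_L\le2^{2-j_L-\Sigma}$ by (3). But $C_L$ has $2^{m-j_L}$ words, so $p_L=2^{-r-j_L}$. ∎

**Theorem 2.** *There is a universal constant $C$ such that, for all $1\le r\le n-2$ and $f\in\mathcal B_r$,*
$$\Lambda(t(f))\le Cr .$$

*Proof.* **Bound on $\Lambda_0$.** Let $u=\lfloor t_2/2\rfloor$. The images of $G\cap[0,1/4)$ and $G\cap[1/2,3/4)$ each have measure $2^{-r-2}$, and their $u$-neighborhoods are disjoint. So one of them, say $A$, satisfies $\nu(A^{(u)})\le1/2$.

Put $z_i=-\log_2\nu(A^{(u-i)})$, so that $z_0\ge1$ and $z_u=r+2$. Lemma 11 gives $z_{i+1}\ge z_i+c_0\sqrt{z_i/n}$, hence $\sqrt{z_{i+1}}\ge\sqrt{z_i}+c_0/(3\sqrt n)$. Summing over $i$, we get
$$t_2\le2u+1\lesssim\sqrt{n(r+2)}. \tag{4}$$
This step is also valid for $r=0$.

**Bound on $\Lambda_1$.** Apply Proposition 1 with $j_\ell=2^{\ell-1}$, where $2^{L-1}\le m<2^L$. Then $a_\ell\ge2^{\ell-2}$, so $\psi(a_\ell)\ge c_02^{\ell/2}/(2\sqrt n)$. Summation by parts gives
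$$\sum_{\ell=1}^{L-1}2^{\ell/2}u_\ell\le4\sum_{\ell=1}^{L-1}2^{\ell/2}(u_\ell-u_{\ell+1})\lesssim r\sqrt n .$$
For $2^\ell\le j<2^{\ell+1}$ we have $t_j\le2u_\ell+1$. Therefore
$$\Lambda_1\le2+\frac2{\sqrt n}\sum_{\ell=1}^{L-1}2^{\ell/2}u_\ell\lesssim r.$$

**Bound on $\Lambda_2$.** The indices with $n-j\ge n/16$ contribute at most $16\Lambda_1$. Assume that there are other indices. Define $L$ anew by $r2^{L-1}<n\le r2^L$, and put $j_\ell=n-r2^{L-\ell}$. Then $L\ge5$, $j_L=m$, and the other indices exceed $j_4$.

Since $\sum_{j_\ell<j\le j_{\ell+1}}(n-j)^{-1}\le1$, these indices contribute at most
$$\sum_{\ell=4}^{L-1}t_{j_\ell}\le2\sum_{\ell=3}^{L-1}u_\ell+\#\{\ell\ge4:t_{j_\ell}\ge1\}, \tag{5}$$
with the notation of Proposition 1. For $\ell<L$, we have
$$n-a_\ell\le r2^{L-\ell}+2\le r2^{L-\ell+1}<n2^{2-\ell}.$$
Thus $\psi(a_\ell)\ge\max(\ell-2,0)$. Proposition 1 and summation by parts give $\sum_{\ell=3}^{L-1}u_\ell\le r+2$.

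It remains to bound the last term of (5). Suppose that $t_j\ge1$, and consider
$$A_k=x\big(G\cap[2k2^{-j},(2k+1)2^{-j})\big),\qquad 0\le k<2^{j-1}.$$
Words in different sets $A_k$ satisfy $\Delta\ge2$. Among three words within Hamming distance 1 of a word $z$, two are both subsets or both supersets of $z$, and these two satisfy $\Delta\le1$. So each word lies in at most two of the sets $A_k^{(1)}$, and one of these sets has at most $2^{n-j+2}$ elements.

For that set, inequality (10) of Section 6 gives $n2^{m-j}\le(n-j+2)2^{n-j+2}$, hence $n\le2^{r+4}(n-j)$. For $j=j_\ell$, this forces $\ell\le r+4$. The right side of (5) is therefore at most $3r+5$. ∎

### 3.2 Upper bounds

Say that $S\subset Q$ is *$(h,k)$-fragmented* if, after joining the words of $S$ at Hamming distance at most $h$, every connected component has at most $2^k$ words. This property passes to subsets and to translates modulo 2.

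**Proposition 3.** *Let $1\le h\le n$ and $0\le k\le n-1$ be integers.*

1. *There is an $(h,k)$-fragmented set with $\ln(1/\nu(S))\le h\ln(en/h)$.*
2. *If $k\ge1$, there is one with $\ln(1/\nu(S))\le18h\,\varphi(n-k)$.*

*Proof.* Let $V_R$ be the size of a Hamming ball of radius $R$, with $V_R=2^n$ for $R\ge n$. Take $R$ with $V_R\le2^k$, and order $Q$ uniformly at random. The *center* of a word $y$ is the first word within distance $R+h$ of $y$. Keep $y$ if its center is within distance $R$. Each word is kept with probability $V_R/V_{R+h}$, so for some order the kept set $S$ has at least this measure.

If two kept words are within distance $h$, the center of each is within distance $R+h$ of the other. Their centers therefore coincide. Every component thus lies in a ball of radius $R$, and $S$ is $(h,k)$-fragmented.

For the first statement, take $R=0$ and use $V_h\le(en/h)^h$. For the second, take the largest $R$ with $V_R\le2^k$. By Lemma 12, each of the $h$ ratios $V_{R+i}/V_{R+i-1}$ is at most $e^{18\varphi(n-k)}$. ∎

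**Theorem 4.** *There is a universal constant $c\in(0,1)$ with the following property. Let $1\le r\le n-2$, and let $t_2\ge\dots\ge t_m\ge0$ be integers with $\Lambda(t)\le cr$. Then some $f\in\mathcal B_r$ satisfies*
$$T(f,2^{-j})\le\frac1{1+t_j},\qquad 2\le j\le m .$$

*Proof.* If $t_2=0$, assign distinct words to the $2^m$ dyadic arcs of length $2^{-m}$. Otherwise, for each $i\ge0$ with $2^i\le t_2$, set
$$h_i=2^{i+2},\qquad b_i=\max\{j:t_j\ge2^i\}.$$
For every $j$, we have $\sum_{i:\,b_i\ge j}h_i\le8t_j$. With (2), this gives
$$\sum_ih_i\varphi(b_i)\le16cr,\qquad \sum_ih_i\le8\sqrt{cnr}. \tag{6}$$
In particular, $h_i\le n$ if $c\le1/64$. We choose an $(h_i,m-b_i)$-fragmented set $S_i$ for each $i$, and bound the sum of the losses $\ln(1/\nu(S_i))$.

*Indices with $m-b_i\ge r$.* We use the second part of Proposition 3. Write $b=b_i$. The quantity $\ln(1+\frac r{m-b})$ is at most $\ln2\le\sqrt{b/n}$ if $b\ge n/2$. If $b<n/2$, it is at most $4r/n$, because $m-b\ge(n-b)/2$. Hence
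$$\varphi(b+r)\le2\varphi(b)+5\sqrt{r/n}.$$
By (6), the total loss of these indices is at most $18(32c+40\sqrt c)\,r$.

*Indices with $m-b_i<r$.* We use the first part of Proposition 3. Since $n-b_i<2r$ and $\ln(ez)\le2\sqrt z$ for all $z>0$, the loss is at most
$$h_i\ln\frac n{2r}+h_i\ln\frac{2er}{h_i}\le h_i\varphi(b_i)+2\sqrt{2rh_i}.$$
Moreover, $h_i\le16\sqrt c\,r$. If $r>n/4$, this follows from the second inequality in (6). If $r\le n/4$, then $b_i>n/2$ and $\varphi(b_i)\ge1$, so it follows from the first. The $h_i$ are distinct powers of two, so $\sum\sqrt{h_i}\le16c^{1/4}\sqrt r$ over these indices. Their total loss is at most $(16c+46c^{1/4})\,r$.

For $c$ small enough, we conclude that $\prod_i\nu(S_i)\ge2^{-r}$. Translate the $S_i$ by independent uniform words. Their intersection has expected measure $\prod_i\nu(S_i)$. So there is a set $S$ of exactly $2^m$ words that is $(h_i,m-b_i)$-fragmented for every $i$.

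The partitions of $S$ into components at the ranges $h_i$ are nested. We can therefore list $S$ so that every component, at every range, is consecutive. Assign the words in this order to the arcs $[k2^{-m},(k+1)2^{-m})$. This defines $f\in\mathcal B_r$, which settles the indices with $t_j=0$.

Suppose now that $2^i\le t_j<2^{i+1}$, so that $j\le b_i$. A component at range $h_i$ occupies a half-open arc of length at most $2^{-b_i}$. Two positions at distance at least $2^{-j}$ thus have words in different components. By (1), these words satisfy $\Delta>h_i/2>t_j$. ∎

Theorems 2 and 4 solve Problem 1 up to a universal factor in time, with no loss in precision. Indeed, let $v$ be a nonincreasing sequence of nonnegative reals and let $M\ge1$. Applying Theorem 4 to $t_j=\lfloor cv_j/M\rfloor$ shows that
$$\Lambda(v)\le Mr\quad\Longrightarrow\quad\exists f\in\mathcal B_r\ \ \forall j:\quad\frac1{T(f,2^{-j})}\ge\max\left(1,\frac{cv_j}M\right). \tag{7}$$

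### 3.3 Minimax rates and the price of adaptation

**Corollary 5.** *For $1\le r\le n-2$ and $2\le j\le n-r$,*
$$\frac1{T(\mathcal B_r,2^{-j})}\asymp1+\min\left\{\sqrt{nr},\frac r{\varphi(j)}\right\}. \tag{8}$$
*In particular, for $2\le j\le n-1$,*
$$\frac1{T(\mathcal B,2^{-j})}\asymp1+\frac{n-j}{\ln\frac{2n}{n-j}}. \tag{9}$$

*Proof.* Monotonicity of the profile and (2) give $\Lambda(t)\ge t_j^2/n+t_j\varphi(j)/2$. Theorem 2 then gives one direction of (8). For the other, let $v_i$ equal the minimum in (8) for $i\le j$, and $0$ for $i>j$. Then $\Lambda(v)\le3r$, and (7) applies.

For (9), take $r=n-j$ and note that $T(\mathcal B,2^{-j})=T(\mathcal B_r,2^{-j})$. If $r\le n/2$, then $\varphi(j)\asymp\ln(2n/r)$. Otherwise, the right sides of (8) and (9) both have order $n$. ∎

**Theorem 6.** *For $1\le r\le n-2$,*
$$\mathrm{Ad}(\mathcal B,2^{r-n})\asymp\frac nr,\qquad \mathrm{Ad}(\mathcal B_r,2^{r-n})\asymp\ln\frac{2n}r .$$

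*Proof.* The rates (8) and (9) change by a bounded factor from $j$ to $j+1$. By monotonicity in $\rho$, it suffices to consider $\rho=2^{-j}$. Both prices are at least 1, so for the lower bounds we may assume $r\le n/8$.

*The class $\mathcal B$.* By (9), $1/T(\mathcal B,2^{-j})\lesssim v_j:=n-j$. Since $\Lambda(v)\le4n$, (7) gives the upper bound. Conversely, a code with a finite ratio in Definition 2 belongs to $\mathcal B_r$. At $j=\lfloor n/2\rfloor$, its time is $\gtrsim1/r$ by (8), whereas the minimax time has order $1/n$ by (9).

*The class $\mathcal B_r$.* Put $v_j=r\sqrt{n/\max(j,r)}$. By (8), $1/T(\mathcal B_r,2^{-j})\lesssim v_j$, and the two sides are comparable when $j\le n/2$. We have
$$\Lambda_0(v)\le r,\qquad\Lambda_1(v)\le2r+r\ln\frac nr,\qquad\Lambda_2(v)\le2\Lambda_1(v)+\sqrt2\,r\left(1+\ln\frac nr\right).$$
The last bound follows by splitting the sum at $n/2$. So (7) gives the upper bound.

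Conversely, let $f\in\mathcal B_r$ achieve a ratio $M$. Then $1+t_j(f)\gtrsim v_j/M$ for $r<j\le n/2$, and Theorem 2 gives
$$\frac rM\sum_{r<j\le n/2}\frac1j\lesssim\sum_{j=2}^m\frac{1+t_j(f)}{\sqrt{nj}}\le2+Cr .$$
Hence $M\gtrsim\ln(n/(4r))\gtrsim\ln(2n/r)$. ∎

### 3.4 What happens without spare neurons?

**Example (Weight-ordered code).** List all $2^n$ words by increasing number of ones, as in [9]. Assign them in this order to the arcs $[k2^{-n},(k+1)2^{-n})$. Call the resulting code $f_w$.

**Proposition 7.** *For $2^{-n}\le\rho\le1/4$,*
$$T(f_w,\rho)\asymp T(\mathcal B_0,\rho)\asymp\frac1{1+\rho\sqrt n}.$$
*In particular, $f_w$ is adaptive in $\mathcal B_0$ in this range.*

*Proof.* Each weight occupies an arc of length at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. Positions at distance at least $\rho$ therefore have distinct words, whose weights differ by at least $\rho\sqrt n-1$. So $f_w\in\mathcal B_0$ and $1/T(f_w,\rho)\ge\max(1,\rho\sqrt n-1)$.

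Conversely, let $f\in\mathcal B_0$ and $u=1/T(f,\rho)-1$. If $\rho>1/8$, then (4) gives $u\lesssim\rho\sqrt n$. Otherwise, let $A=x(G\cap[0,1/4))$, so that $\nu(A)=1/4$. The map $x$ is a bijection from $G$ to $Q$. Every word of $A^{(u)}$ therefore comes from a point of $G$ at distance less than $\rho$ from $G\cap[0,1/4)$. Hence
$$\nu(A^{(u)})\le1/4+2\rho\le1/2.$$
Applying Lemma 11 $u$ times with $a=1$ gives $2^{c_0u/\sqrt n}\le1+8\rho$, so again $u\lesssim\rho\sqrt n$. ∎

### 3.5 Comparison with grid cells codes

The class $\bar{\mathcal G}$ of [14] consists of codes whose neurons are grouped in modules with periods $1=\lambda_1>\lambda_2>\cdots$, where each ratio $\lambda_i/\lambda_{i+1}$ is an integer. Each neuron responds on one arc per period. Place cells codes are the case of a single module.

**Proposition 8.** *If $f\in\bar{\mathcal G}\cap\mathcal B_r$, then $T(f,1/4)\ge1/(2r+3)$. In contrast, $T(\mathcal B_r,1/4)\asymp1/\sqrt{n(r+1)}$.*

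*Proof.* Let $n_1$ be the size of the first module. If there is a second module, write $\lambda_2=1/q$. Positions at distance $\lfloor q/2\rfloor/q\ge1/3$ are separated only by the first module. So in all cases $1\le1/T(f,1/4)\le n_1$.

The first module produces at most $2n_1$ patterns, so $2^{n-r}\le2n_12^{n-n_1}$. Since $n_1\le2^{(n_1+1)/2}$, this gives $n_1\le2r+3$. The last assertion follows from (8) and Proposition 7. ∎

> **Summary of the results on general binary codes**
>
> 1. With $1\le r\le n-2$ spare neurons, the achievable profiles are those of cost at most of order $r$, up to a universal factor in time.
> 2. Adaptation then costs a factor of order $n/r$ in $\mathcal B$, and of order $\ln(2n/r)$ in $\mathcal B_r$.
> 3. Without spare neurons, the minimax time has order $1/(1+\rho\sqrt n)$, and one code reaches it on all of $[2^{-n},1/4]$.
> 4. At distance $1/4$, every code in $\bar{\mathcal G}\cap\mathcal B_r$ loses a factor of order at least $\sqrt{n/(r+1)}$ against the best code in $\mathcal B_r$.

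## 4. Results for graded codes

For $f\in\mathcal R$, define $y(s)\in[0,1]^n$ by $y_i(s)=(\sqrt{f_i(s)}-1)/(\sqrt\mu-1)$. After an observation time $\tau$, the Hellinger affinity between the laws at $s$ and $s'$ is
$$\beta=\exp\left(-\tfrac\tau2(\sqrt\mu-1)^2\,\|y(s)-y(s')\|_2^2\right).$$
By Le Cam's inequalities [19, Chapter 2], the smallest maximal error probability of a test lies between $\beta^2/4$ and $\beta$. In this section we therefore set
$$T(f,\rho)=\sup_{d(s,s')\ge\rho}\|y(s)-y(s')\|_2^{-2}.$$
For binary codes, this agrees with the previous definition within a factor 2. We normalize the speed at distance $2^{-kn}$ as
$$\varepsilon_k(f)=\frac{2^k}{\sqrt{n\,T(f,2^{-kn})}}.$$

**Theorem 9.** *Let $n\ge2$ and $1\le K\le2^n$.*

1. *Every $f\in\mathcal R$ satisfies $\sum_{k=1}^K\varepsilon_k(f)\le19$.*
2. *If $\varepsilon_1,\dots,\varepsilon_K\ge0$ have sum at most $1/12$, then some $f\in\mathcal R$ satisfies $\varepsilon_k(f)\ge\varepsilon_k$ for all $k\le K$.*

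*Proof.* **First statement.** Put $\delta_k=T(f,2^{-kn})^{-1/2}$. Set $u_k=\delta_{k+1}/2$ for $0\le k<K$, and $u_K=0$. Consider the positions with $K$ digits in base $2^n$, none of them equal to $2^n-1$. A cluster of order $k$ is the image under $y$ of those with prescribed first $k$ digits.

As in Proposition 1, distinct clusters of order $k<K$ are at Euclidean distance at least $2u_k$. So for each $k\le K$, their closed Euclidean $u_k$-neighborhoods overlap only in null sets.

For a compact set $A$, let $\operatorname{rad}(A)$ be the radius of a Euclidean ball with the same volume. The Brunn–Minkowski inequality [6] gives $\operatorname{rad}(A^{(u)})\ge\operatorname{rad}(A)+u$ for nonempty $A$.

Start with the unique cluster $C_0$ of order 0. Given $C_k$, let $C_{k+1}$ be the one of its $2^n-1$ subclusters whose $u_{k+1}$-neighborhood has the smallest volume. With $p_k=\operatorname{rad}(C_k^{(u_k)})$ and $\theta=(2^n-1)^{1/n}$, we obtain
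$$p_k\ge u_k-u_{k+1}+\theta p_{k+1}.$$
The cube lies in a ball of radius $\sqrt n/2$, and $u_0\le\sqrt n/2$. Hence
$$\sqrt n\ge p_0\ge\sum_{k=0}^{K-1}\theta^k(u_k-u_{k+1})\ge(1-\theta^{-1})\sum_{k=0}^{K-1}\theta^ku_k .$$
Now $\theta\ge\sqrt3$. Also $\theta^k\ge2^{k-1}$ for $k\le2^n$, because $(1-2^{-n})^{2^n}\ge1/4$. Therefore
$$\sum_{k=1}^K2^k\delta_k\le8\sum_{k=0}^{K-1}\theta^ku_k\le19\sqrt n.$$

**Second statement.** We may discard the indices with $\varepsilon_k=0$, and assume that some remain. Put $R_k=2^{-k}\sqrt n/12$ and $h_k=\varepsilon_k2^{-k}\sqrt n$. Independently for each $k$, draw an i.i.d. sequence of centers, uniform in a ball containing the $(R_k+h_k)$-neighborhood of the cube. Keep a point of the cube if, for every $k$, its first center within distance $R_k+h_k$ is within distance $R_k$.

Each point is kept with probability $\prod_k(1+12\varepsilon_k)^{-n}\ge e^{-n}$. By Fubini's theorem, some realization of the kept set $S$ has volume at least $e^{-n}$.

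The components of $S$ at range $h_k$ are measurable and finite in number, since they are relatively open and $h_k$-separated. As in Proposition 3, each lies in a ball of radius $R_k$. Its volume is thus at most
$$\left(\sqrt{2\pi e/n}\;R_k\right)^n\le e^{-n}2^{-kn}\le2^{-kn}\operatorname{vol}(S).$$

These partitions are nested. List the parts of the finest one so that every component, at every range, is consecutive. Give each part a half-open arc of length proportional to its volume, and on this arc let $y$ equal a fixed point of the part. A component at range $h_k$ then occupies a half-open arc of length at most $2^{-kn}$. So $d(s,s')\ge2^{-kn}$ implies $\|y(s)-y(s')\|_2>h_k$. ∎

**Corollary 10.** *Let $n\ge2$ and $1\le K\le2^n$. Then $T(\mathcal R,\rho)\asymp\rho^{-2/n}/n$ for $2^{-Kn}\le\rho\le1/4$, and*
$$\mathrm{Ad}(\mathcal R,2^{-Kn})\asymp K^2.$$

*Proof.* Theorem 9, used for one index at a time, gives $T(\mathcal R,2^{-kn})\asymp4^k/n$. Monotonicity and the trivial bound $T(f,\rho)\ge1/n$ give the rate at the other distances. A code with ratio $M$ in Definition 2 has $\varepsilon_k(f)\gtrsim M^{-1/2}$ for all $k\le K$, so $M\gtrsim K^2$. The choice $\varepsilon_k=1/(12K)$ attains this order. ∎

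## 5. Conclusion, discussion and perspectives

**On precision and speed.** The constant discrimination time of the extreme dyadic code is not forced by its precision. At the same precision, distance $1/4$ can be discriminated in time of order $n^{-1/2}$, and no faster. A single spare neuron extends the gain to much smaller distances. At $\rho=n^{-1/2}$, for instance, the minimax time drops from order 1 to order $\sqrt{(\ln n)/n}$.

**On adaptation.** Adaptation among all binary codes is possible exactly when a fixed proportion of the neurons is spare. Among codes of a given precision, it is possible for $r=0$ and for $r$ of order $n$, but not in between. Graded rates allow adaptation down to $2^{-n}$, but a price reappears as soon as $\ln(1/\rho_0)$ is large compared with $n$.

**Limitations and open problems.** Our constants are not optimized. The one in Theorem 4 is very small, so the results concern orders of magnitude. The codes of Theorems 4 and 9 are not explicit, and their receptive fields may be very irregular. They are benchmarks for biological codes rather than models of them. We do not know whether the profiles of Theorem 4 can be reached by efficiently computable codes. Graded codes with $K>2^n$, sparse codes and stimuli of higher dimension are not treated here.

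## 6. Auxiliary results

We use two published inequalities.

The first is the edge-isoperimetric inequality [8]: a nonempty set $B\subset Q$ spans at most $\frac12|B|\log_2|B|$ edges of the hypercube. At least $n|A|/2$ edges meet a set $A$, and all of them lie in $A^{(1)}$. So for nonempty $A$,
$$n|A|\le|A^{(1)}|\log_2|A^{(1)}|. \tag{10}$$

The second is Talagrand's inequality [18]. Let $h_B(y)$ be the number of neighbors of $y$ outside $B$ if $y\in B$, and $0$ otherwise. There is a universal $\kappa>0$ such that, whenever $q=\nu(B)(1-\nu(B))>0$,
$$\int\sqrt{h_B}\,d\nu\ge\kappa\,q\sqrt{\ln(1/q)}. \tag{11}$$

**Lemma 11.** *There is a universal $c_0\in(0,1]$ with the following property. If $A\subset Q$ is nonempty, $a\ge1$ and $\nu(A^{(1)})\le2^{-a}$, then $a<n$ and*
$$\log_2\frac{|A^{(1)}|}{|A|}\ge\max\left\{c_0\sqrt{a/n},\ \log_2\frac n{n-a}\right\}.$$

*Proof.* We have $2\le|A^{(1)}|\le2^{n-a}$. This gives $a<n$ and, by (10), the second bound. For the first, apply (11) to $B=Q\setminus A$. The function $h_B$ is at most $n$ and vanishes outside $A^{(1)}\setminus A$. Since $\nu(A)\le2^{-a}\le1/2$,
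$$\sqrt n\,\nu(A^{(1)}\setminus A)\ge\frac\kappa2\,\nu(A)\sqrt{a\ln2}.$$
So the ratio is at least $1+c_0\sqrt{a/n}$ for a universal $c_0\le1$. We conclude with $\log_2(1+z)\ge z$ on $[0,1]$. ∎

**Lemma 12.** *If $1\le k\le n-1$, $1\le R\le n$ and $V_R\ge2^k$, then $\ln(V_R/V_{R-1})\le18\,\varphi(n-k)$.*

*Proof.* Put $a=n-k\ge1$. Suppose first that $a>n/36$. From $k\ln2\le R\ln(en/R)\le2\sqrt{nR}$, we get $n/R\le9(n/k)^2$. Hence
$$\frac{V_R}{V_{R-1}}\le1+\frac{\binom nR}{\binom n{R-1}}=\frac{n+1}R\le18\left(\frac nk\right)^2.$$
The result follows because $\ln18<3<18\sqrt{a/n}$.

Suppose now that $a\le n/36$. It suffices to prove $\binom nR\le3\sqrt{a/n}\,V_R$, since $-\ln(1-z)\le2z$ on $[0,1/2]$. If $R>n/2$, this follows from $V_R\ge2^{n-1}$ and $\binom nR\le2^n/\sqrt n$.

If $R\le n/2$, let $Z$ be a sum of $n$ independent uniform signs, and let $E=\{Z\ge n-2R\}$. Then $\mathbb P(E)\ge2^{-a}$, and a telescoping sum gives
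$$(n-R)\binom nR=\sum_{i=0}^R(n-2i)\binom ni=V_R\,\mathbb E[Z\mid E].$$
By Jensen's inequality, $\exp(\lambda\,\mathbb E[Z\mid E])\le2^ae^{n\lambda^2/2}$ for every $\lambda>0$. Optimizing gives $\mathbb E[Z\mid E]\le\sqrt{2na\ln2}$. Since $n-R\ge n/2$, the required bound follows. ∎
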